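# Local Planning in $q^\pi$-realizable MDPs Is No Harder Than a Bandit, for Every Function Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning with local access to a simulator when a known class $F$ approximately contains the action-value function of every policy. Polynomial query bounds are known for linear classes, and for general classes under coverage conditions on the dynamics. We determine which classes allow efficient planning in episodic problems with arbitrary dynamics and arbitrary finite action sets.

Up to polynomial factors in the horizon, the accuracy and $\log|F|$, they are exactly the classes for which the one-step bandit problem is tractable. Both problems are governed by one combinatorial quantity, the *needle number*, which can be exponentially smaller than the eluder dimension. The upper bound is attained by a new planner, Halving Approximate Policy Iteration (HAPI). The lower bound holds even with a generative model.

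We also show that the simulator is essential. There is a class that admits polynomial local planning in every MDP it realizes, while online learning needs exponentially many episodes with only two actions.

## 1 Introduction

When does a good representation of value functions make reinforcement learning sample-efficient (Du et al., 2020)? We address this question for planning in a Markov decision process (MDP) with $H$ stages and returns in $[0,1]$.

A query to the simulator names a state-action pair, and is answered with a sampled reward and next state. Under *random access*, any pair may be queried. Under *local access*, only states that have already been observed may be queried. Under *online access*, the learner can only run episodes from the initial state $s_1$. A policy $\pi$ is $\Delta$-optimal if $v^\star(s_1)-v^\pi(s_1)\le\Delta$.

Each pair $(s,a)$ has a feature $\varphi(s,a)$ in an abstract set $X$, which is revealed when $s$ is observed. The planner knows a class $F$ of functions from $X$ to $[0,1]$.

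**Definition 1.1 ($q^\pi$-realizability).** The approximation error of $F$ on an MDP with feature map $\varphi$ is
$$\varepsilon=\sup_{\pi}\ \max_{1\le h\le H}\ \inf_{f\in F}\ \sup_{(s,a)\text{ of stage }h}\big|q^\pi(s,a)-f(\varphi(s,a))\big|,$$
where $\pi$ ranges over deterministic memoryless policies.

For linear $F$, polynomial query bounds are known with random access (Lattimore et al., 2020) and with local access (Yin et al., 2022; Weisz et al., 2022). Polynomial bounds are known even with online access (Weisz et al., 2023; Mhammedi, 2025).

For general $F$, Mhammedi et al. (2024) give local planners under coverability (Xie et al., 2023) or a strengthening of it. Both are conditions on the unknown dynamics. They leave open how to characterize the statistical complexity of local access, and when it improves on online access. We characterize this complexity under $q^\pi$-realizability with no condition on the dynamics, and we prove a separation from online access.

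One condition is clearly necessary. An *$F$-bandit* has a known finite set of arms in $X$, and Bernoulli rewards whose means are given by an unknown $f\in F$. Let $B_F(\Delta)$ be the smallest number of pulls that suffices, for every arm set, to find a $\Delta$-optimal arm with probability $2/3$. An $F$-bandit is an MDP that ends after one step and has $\varepsilon=0$. Hence every planner needs $B_F(\Delta)$ queries in the worst case, even with random access.

Our main result is that this is the only obstruction. Unless stated otherwise, $F$ is finite with $|F|\ge2$, and we put
$$T=H\lfloor\log_2|F|\rfloor+1.$$

**Theorem 1.2 (Planning is no harder than a bandit).** Let $\Delta,\delta\in(0,1)$ and $B=B_F(\Delta/(4H))$. Suppose that
$$\varepsilon\le\min\Big\{\frac1{24(B+1)},\ \frac{\Delta}{48HT}\Big\}.$$
Then HAPI (Algorithm 1) returns a $\Delta$-optimal policy with probability at least $1-\delta$, after
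$$\mathrm{poly}\big(B,\ H,\ \log|F|,\ 1/\Delta,\ \log(1/\delta)\big)$$
local access queries. The bound does not depend on the numbers of states and actions.

The theorem extends to an infinite class that has sup-norm $r$-covers of size $(e/r)^D$. One applies it to a cover with polynomially small $r$, and $D$ replaces $\log|F|$ up to logarithmic factors.

Thus, for classes with polynomially many parameters, three properties are equivalent: polynomial bandit complexity, polynomial planning with random access, and polynomial planning with local access. The equivalence fails if only $q^\star$ is realizable, since planning is then exponentially hard even for linear classes (Weisz et al., 2021).

Theorem 1.2 follows from an upper and a lower bound in terms of the following quantity.

**Definition 1.3 (Needle number).** Let $0\le\sigma\le\alpha\le1$. An *$(\alpha,\sigma)$-needle system* of size $m$ consists of points $x_1,\dots,x_m\in X$, levels $c_1,\dots,c_m\in[0,1]$ and functions $f_1,\dots,f_m\in F$ such that
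$$f_i(x_i)>c_i+\alpha\quad\text{for all }i,\qquad |f_i(x_j)-c_j|\le\sigma\quad\text{for all }j\ne i.$$
The needle number $N_F(\alpha,\sigma)$ is the supremum of the sizes of such systems.

This is a one-sided, two-scale variant of the star number (Hanneke and Yang, 2015; Foster et al., 2021). Related quantities have been used to characterize structured bandits (Amin et al., 2011; Hanneke and Wang, 2025). Our contribution is that such a one-step quantity also controls planning.

**Theorem 1.4 (Query cost upper bound).** Let $0<6\omega\le\alpha\le1$, $\varepsilon\le\omega$ and $N\ge\max\{1,N_F(\alpha,6\omega)\}$. With probability at least $1-\delta$, HAPI returns a deterministic policy $\pi$ with
$$v^\star(s_1)-v^\pi(s_1)\le H\alpha+15HT\omega.$$
It makes $\tilde O\big(N^2H^7\omega^{-4}\log^6|F|\big)$ local access queries.

**Theorem 1.5 (Query cost lower bound).** If $0<\sigma\le\alpha/4$, then
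$$B_F(\alpha/2)+1\ \ge\ \min\Big\{\frac{\alpha N_F(\alpha,\sigma)}{15},\ \frac1{3\sigma}\Big\}.$$

It matters that the definition is one-sided. For $\theta$ and $x$ in the unit ball of $\mathbb R^d$, consider the two classes
$$x\mapsto\max\{0,\langle\theta,x\rangle-\tfrac12\}\qquad\text{and}\qquad x\mapsto\min\{\tfrac12,\ 1+\langle\theta,x\rangle\}.$$
The map $f\mapsto\frac12-f$ exchanges them. They therefore have the same covering numbers and the same eluder dimension (Russo and Van Roy, 2013), which is exponential in $d$. Yet planning is exponentially hard for the first class and polynomial for the second (Proposition 3.2).

For linear classes, the simulator can be removed at polynomial cost (Weisz et al., 2023). Our last theorem shows that this is false in general.

**Theorem 1.6 (The simulator is necessary).** For every $n\ge2$ and $H=n^2+1$, there is a class $\mathcal F$ with $\mathrm{poly}(n)$ parameters for which the following hold.

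1. In every $H$-stage MDP on which $\mathcal F$ has error zero, HAPI finds a $1/4$-optimal policy with probability $2/3$ using $\mathrm{poly}(n)$ local access queries.
2. An online learner with the same guarantee needs at least $2^{n-3}-1$ episodes, even if the guarantee is required only for MDPs with two actions.

Wang et al. (2021) separate simulator access from online access for linear $q^\star$ with an action gap. Our construction borrows their use of random termination. Jia et al. (2023) obtain a similar picture for agnostic learning with a *policy* class: their spanning capacity characterizes learning with a generative model, but does not suffice online.

The proof of Theorem 1.4 has to overcome two difficulties.

* A linear planner keeps one core set of pairs that serves all value functions. For a general class, the informative pairs depend on the function being learned, and that function changes whenever the policy changes at a later stage. Restarting after each change gives a bound exponential in $H$.
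* The needle number provides only upper confidence bounds. An action that looks best may be poor at states that have not been sampled, so actions cannot be frozen permanently.

HAPI predicts with the median of the surviving functions, as in the halving algorithm (Littlestone, 1988). It checks the prediction on small specifying sets, as in query learning (Hegedüs, 1995). In each round it learns only from the *deepest* mistake that it finds, and changes the policy only beyond that mistake. Its update rule can repair poor actions, yet almost never changes an action on which an earlier measurement depends. All measurements therefore remain consistent with a single policy, and $T$ rounds suffice.

We take two ideas from the CAPI-Qpi-Plan algorithm of Weisz et al. (2022). The first is to switch actions only when an improvement is evident. The second is to keep measurements valid for all policies that agree on a trusted set of states. Related freezing and witness-policy arguments for linear classes appear in Ke et al. (2026) and Zheng (2026).

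Our results concern query cost. HAPI enumerates $F$ and the actions, and for linear classes its bounds are weaker than those of the specialized planners. Table 1 compares the assumptions.

**Table 1.** Settings with polynomial query bounds.

| Publication | Class | Realized functions | Dynamics | Access |
|---|---|---|---|---|
| Lattimore et al. (2020) | linear | all $q^\pi$ | arbitrary | random |
| Yin et al. (2022), Weisz et al. (2022) | linear | all $q^\pi$ | arbitrary | local |
| Weisz et al. (2023), Mhammedi (2025) | linear | all $q^\pi$ | arbitrary | online |
| Mhammedi et al. (2024) | general | $q^\star$ | coverable | local |
| This work | any class with a tractable bandit problem (necessary) | all $q^\pi$ | arbitrary | local |

Section 2 fixes notation. Section 3 develops the needle number. Section 4 presents HAPI and proves Theorems 1.4 and 1.2. Two supporting proofs are in Appendices A and B, and Theorems 1.5 and 1.6 are proved in Appendix C.

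## 2 Notation and preliminaries

The state space is countable and is partitioned into stages $1,\dots,H$. The action set is finite and ordered, and ties are broken in favor of the first action. A pair $z=(s,a)$ has the stage of $s$, and we write $f(z)$ for $f(\varphi(z))$.

Executing a pair produces a random nonnegative reward. It then either ends the episode or moves to a state of strictly larger stage. The rewards along any trajectory sum to at most one.

Policies are deterministic and memoryless. We write $\mathbb P_{\pi,z}$ for the law of the trajectory that executes $z$ and then follows $\pi$. The states *on* this trajectory are those visited after $z$. Its expected return is $q^\pi(z)\in[0,1]$. We put $v^\pi(s)=q^\pi(s,\pi(s))$ and $v^\star=\sup_\pi v^\pi$.

We add a fictitious pair $z_0$ of stage $0$ that leads to $s_1$ with no reward, so that $q^\pi(z_0)=v^\pi(s_1)$. The notation $\tilde O$ hides factors polylogarithmic in $N,H,1/\omega,1/\delta$ and $\log|F|$.

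We use two standard facts. By backward induction on the stage, for any $\xi\ge0$,
$$v^\pi(s)\ge\max_aq^\pi(s,a)-\xi\ \text{ for all }s\quad\Longrightarrow\quad v^\star(s_1)-v^\pi(s_1)\le H\xi.\tag{1}$$
By Turán's theorem, a loopless directed graph with $m$ vertices and out-degrees at most $d$ has an independent set of size at least $m/(2d+1)$.

## 3 The needle number

Fix $\alpha,\omega,N$ as in Theorem 1.4, and let
$$m=\lfloor2N\ln|F|\rfloor+1.$$
Let $V\subseteq F$, and let $c$ be a $[0,1]$-valued function on pairs, which need not come from $F$. A set $C$ of pairs *certifies* a state $s$ if every $f\in V$ satisfies
$$|f-c|\le6\omega\text{ on }C\quad\Longrightarrow\quad f(s,a)\le c(s,a)+\alpha\ \text{ for all }a.$$
Let $a_f(s)$ be the action that maximizes $f(s,\cdot)-c(s,\cdot)$.

**Lemma 3.1 (Core sets).** For every finite list $D$ of states, there is a set $\mathrm{Core}(V,c,D)$ of at most $m$ pairs that certifies every state of $D$. Each of its pairs has the form $(s,a_f(s))$ with $s\in D$ and $f\in V$.

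*Proof.* Let $W$ be the set of $f\in V$ that exceed $c+\alpha$ at some pair whose state is in $D$. For each $f\in W$, fix such a pair $z_f=(s,a_f(s))$. Draw an arc from $f$ to $g\ne f$ if $|g(z_f)-c(z_f)|>6\omega$, and let $d$ be the largest out-degree.

An independent set gives an $(\alpha,6\omega)$-needle system with points $\varphi(z_f)$ and levels $c(z_f)$. Hence $|W|/(2d+1)\le N$.

Take $f$ of out-degree $d$. Since $\alpha\ge6\omega$, the function $f$ itself also differs from $c$ by more than $6\omega$ at $z_f$. So $d+1\ge|W|/(2N)$ members of $W$ do. Add $z_f$ to the core set, delete these members from $W$, and repeat.

As $|F|e^{-m/(2N)}<1$, the set $W$ is empty after at most $m$ steps. Any $f\in V$ that is within $6\omega$ of $c$ on the core set was therefore not in the original $W$. ∎

The following examples are proved in Appendix A. The classes here may be infinite.

**Proposition 3.2.**

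(a) If $F$ consists of linear functions on $X\subseteq\mathbb R^d$, then $N_F(\alpha,\sigma)\le2d+2$ for $\sigma\le\alpha/\sqrt{2d+2}$.

(b) If the eluder dimension of $F$ at scale $\alpha/2$ is at most an integer $D\ge1$, then $N_F(\alpha,\sigma)\le D+1$ for $\sigma\le\alpha/(4\sqrt D)$.

(c) Let $F=\{x\mapsto g(\langle\theta,x\rangle)\}$, with $\theta$ and $x$ in the unit ball of $\mathbb R^d$. If $g$ is concave, nondecreasing and $1$-Lipschitz, then $N_F(\alpha,\sigma)\le2d+2$ for $\sigma\le\alpha^2/(16\sqrt{2d+2})$.

(d) If instead $g(t)=\max\{0,t-\frac12\}$, then $N_F(\alpha,0)\ge e^{\Omega(d)}$ for $\alpha<1/2$.

Part (c) needs no lower bound on the slope of $g$. Part (d) is the familiar hard instance for ReLU bandits (see Dong et al., 2021).

## 4 Local access planning with a general class

### 4.1 Sampling and estimation

Put
$$M=T(Hm+1),\qquad \eta=\frac{\omega^2}{3HT}.$$
Let $n_1$ be the smallest integer larger than $m$ that satisfies
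$$(n_1|F|+1)^m\,e^{-(n_1-m)\eta/M}\le\frac{\delta}{6HT},\tag{2}$$
and let $n_2=\lceil\ln(20HTn_1/\delta)/(2\omega^2)\rceil$. The planner uses the simulator through two subroutines.

* $\mathrm{Sample}(K,\pi,h)$ runs $n_1$ independent trials. Each trial picks a pair $z$ uniformly from the list $K$, draws a trajectory from $\mathbb P_{\pi,z}$, and outputs the state of stage $h$ on it, if there is one. If $K$ is empty, nothing is output.
* $\mathrm{Measure}(z,\pi)$ returns the average return of $n_2$ independent trajectories from $\mathbb P_{\pi,z}$.

### 4.2 Main algorithm

HAPI keeps a set $V_h\subseteq F$ for each stage, a policy, and a list $R$ of recorded pairs. Let $\pi_t$ be the policy after round $t$. For a state $s$ of stage $h$, let
$$U_t(s)=\max_{f\in V_h}\max_af(s,a),$$
where $V_h$ is taken after round $t$ and $\max\emptyset=-\infty$. The sets $V_h$ only shrink, so $U_t\le U_{t-1}$.

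At the start of round $t$, for each pair $z$ of stage $h$, let $c(z)$ be a median of $(f(z))_{f\in V_h}$. Thus at most half of $V_h$ lies strictly above $c(z)$, and at most half lies strictly below. With
$$\tau_t=\alpha+9\omega t,$$
the *candidate policy* of the round is
$$\tilde\pi(s)=\begin{cases}\arg\max_ac(s,a),&\text{if }c(s,\pi_{t-1}(s))<\min\big\{U_{t-1}(s)-\tau_t,\ \max_ac(s,a)-8\omega\big\};\\ \pi_{t-1}(s),&\text{otherwise.}\end{cases}\tag{3}$$
The second threshold makes a switch an improvement wherever $c$ is accurate. The first protects actions that are already close to the upper envelope. Both $c$ and $\tilde\pi$ stay fixed throughout the round.

**Algorithm 1: Halving Approximate Policy Iteration (HAPI)**

Start with $V_h=F$ for all $h$, an empty list $R$, and the policy $\pi_0$ that always takes the first action. For $t=1,\dots,T$:

1. Form $c$ and $\tilde\pi$. Set $K\leftarrow(z_0)$ and $k\leftarrow0$.
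2. For $h=1,\dots,H$:
   - (a) Set $D\leftarrow\mathrm{Sample}(K,\tilde\pi,h)$ and $D'\leftarrow\mathrm{Sample}(R,\pi_{t-1},h)$.
   - (b) Set $C\leftarrow\mathrm{Core}(V_h,c,D)$.
   - (c) Compute $\hat q(z)\leftarrow\mathrm{Measure}(z,\tilde\pi)$ for every $z\in C$. Do the same for $z=(s,\pi_{t-1}(s))$ and $z=(s,\tilde\pi(s))$, for every $s$ in $D$ or $D'$.
   - (d) Call a pair measured in (c) a *mistake* if $|\hat q(z)-c(z)|>3\omega$. If there is a mistake $z$, set $K\leftarrow(z)$ and $k\leftarrow h$. Otherwise append $C$ to $K$.
3. Let $\pi_t$ equal $\tilde\pi$ on stages larger than $k$, and $\pi_{t-1}$ on the other stages.
4. For every $z\ne z_0$ in $K$, of stage $h$ say, delete from $V_h$ all $f$ with $|f(z)-\hat q(z)|>3\omega$.
5. Append $K$ to $R$. If $k=0$, return $\pi_t$.

If some $V_h$ becomes empty, or the rounds run out, return any policy.

Every trajectory starts from a state that has already been observed, so local access suffices. The returned policy can be executed without a simulator. The lists $K$ and $R$ never have more than $M$ entries.

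After Step 2, no mistake has occurred at any stage larger than $k$, and every pair in $K$ has stage at least $k$. By Step 3,
$$\mathbb P_{\pi_t,z}=\mathbb P_{\tilde\pi,z}\quad\text{for every pair }z\text{ of stage at least }k.\tag{4}$$

Call a state $s$ *faulty* in round $t$ if
$$|q^{\tilde\pi}(s,a)-c(s,a)|>4\omega\quad\text{for some }a\in\{\pi_{t-1}(s),\tilde\pi(s)\}.$$
The next lemma, proved in Appendix B, contains all the concentration that we need.

**Lemma 4.1.** With probability at least $1-\delta$, every call $\mathrm{Measure}(z,\tilde\pi)$ returns a value within $\omega$ of $q^{\tilde\pi}(z)$, and the following hold in every round, at every stage $h$ at which no mistake occurs.

(i) For each $z$ in the list $K$ used in Step 2(a), the $\mathbb P_{\tilde\pi,z}$-probability of visiting a state of stage $h$ that is faulty or not certified by $C$ is at most $2\eta$.

(ii) For each $z$ in $R$, the $\mathbb P_{\pi_{t-1},z}$-probability of visiting a faulty state of stage $h$ is at most $\eta$.

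We work on this event for the rest of the section. We first show that an update can lose value only through faulty states.

**Lemma 4.2 (Limited deterioration).** Fix a round $t$ and its final value of $k$. Let $Y$ be the set of faulty states of stage larger than $k$. Let $r(s)$ be the probability that $\pi_{t-1}$, started at $s$, visits $Y$, where $r=1$ on $Y$. Then for every $s\notin Y$,
$$v^{\pi_t}(s)\ \ge\ q^{\pi_t}(s,\pi_{t-1}(s))\ \ge\ v^{\pi_{t-1}}(s)-r(s).$$

*Proof.* The first inequality is an equality unless the action at $s$ changes. If it changes, then $s$ has stage larger than $k$ and is not faulty. By (3), the new action has a $c$-value more than $8\omega$ above that of the old one. By (4), both $c$-values are within $4\omega$ of the corresponding values of $q^{\pi_t}$. This proves the first inequality.

We prove the second by backward induction, together with the claim that $v^{\pi_t}\ge v^{\pi_{t-1}}-r$ at all states. On $Y$ the claim holds because values lie in $[0,1]$. For $s\notin Y$, let $S'$ be the successor of $(s,\pi_{t-1}(s))$, with all functions set to zero if the episode ends. Then
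$$q^{\pi_t}(s,\pi_{t-1}(s))-v^{\pi_{t-1}}(s)=\mathbb E\big[v^{\pi_t}(S')-v^{\pi_{t-1}}(S')\big]\ge-\mathbb E\,r(S')=-r(s).$$
The first inequality now gives the claim at $s$. ∎

Call a state $s$ *$t$-settled* if
$$v^{\pi_t}(s)\ge U_t(s)-\tau_t-4\omega.$$
Call a trajectory *$t$-clean* if every state $s$ on it is $t$-settled and the action taken there is $\pi_t(s)$. The next lemma is the main invariant. It follows each recorded pair under the trajectory law that was in force when the pair was recorded.

**Lemma 4.3 (Recorded trajectories stay clean).** Suppose that $z$ is appended to $R$ in round $t'$. Then for every executed round $t\ge t'$,
$$\mathbb P_{\pi_{t'},z}(\text{the trajectory is not }t\text{-clean})\ \le\ 2H\eta+(t-t')\frac{H\eta}{\omega}\ \le\ \omega.$$

*Proof.* The last inequality follows from the choice of $\eta$. We prove the first by induction on $t$.

*The case $t=t'$.* At every stage larger than that of $z$, the pair $z$ was in $K$ and no mistake occurred. By (4) and Lemma 4.1(i), with probability at least $1-2H\eta$, every state on the trajectory is non-faulty and is certified by the core set of its stage.

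Let $s$ be such a state, of stage $h$, and let $C$ be that core set. Then $C\subseteq K$ at Step 4, and $|\hat q-c|\le3\omega$ on $C$. Every function remaining in $V_h$ is therefore within $6\omega$ of $c$ on $C$. Certification gives
$$U_t(s)\le\max_ac(s,a)+\alpha.$$
In both cases of (3),
$$c(s,\tilde\pi(s))\ge\min\Big\{U_{t-1}(s)-\tau_t,\ \max_ac(s,a)-8\omega\Big\}\ge U_t(s)-\tau_t,$$
where we used $U_{t-1}\ge U_t$ and $\tau_t\ge\alpha+8\omega$. Since $s$ is not faulty and $h>k$,
$$v^{\pi_t}(s)=q^{\tilde\pi}(s,\tilde\pi(s))\ge U_t(s)-\tau_t-4\omega.$$
So $s$ is $t$-settled, and the trajectory is $t$-clean.

*The step from $t-1$ to $t$.* Take $k$, $Y$ and $r$ from Lemma 4.2 for round $t$. By Lemma 4.1(ii), $\mathbb P_{\pi_{t-1},z}(\text{visit }Y)\le H\eta$. The Markov property at the first state with $r>\omega$ then gives
$$\mathbb P_{\pi_{t-1},z}(\text{visit a state with }r>\omega)\le H\eta/\omega.$$
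A $(t-1)$-clean trajectory of $\pi_{t'}$ takes the actions of $\pi_{t-1}$, so it has the same probability under both policies. It therefore suffices to show that a $(t-1)$-clean trajectory with $r\le\omega$ at all its states is $t$-clean.

Let $s$ be on such a trajectory. Then $s\notin Y$, and Lemma 4.2 gives
$$q^{\pi_t}(s,\pi_{t-1}(s))\ge v^{\pi_{t-1}}(s)-\omega\ge U_{t-1}(s)-\tau_{t-1}-5\omega.\tag{5}$$
If $s$ has stage at most $k$, its action does not change. Otherwise $s$ is not faulty, so (4) and (5) give
$$c(s,\pi_{t-1}(s))\ge U_{t-1}(s)-\tau_{t-1}-9\omega=U_{t-1}(s)-\tau_t,$$
and (3) keeps the action. In both cases $\pi_t(s)=\pi_{t-1}(s)$. The left side of (5) is then $v^{\pi_t}(s)$, so $s$ is $t$-settled. ∎

It follows that no measurement ever has to be discarded.

**Lemma 4.4 (Measurements stay valid).** Let $\pi$ agree with $\pi_t$ on all $t$-settled states. After round $t$, each $V_h$ contains a function that is within $\omega$ of $q^\pi$ on stage $h$. In particular, $V_h$ is nonempty.

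*Proof.* By Definition 1.1, some $f\in F$ is within $\omega$ of $q^\pi$ on stage $h$. Consider a pair $z$ of stage $h$ that was used in Step 4 of a round $t'\le t$, with measured value $\hat q(z)$.

A $t$-clean trajectory of $\pi_{t'}$ takes the actions of $\pi$. By Lemma 4.3, the laws $\mathbb P_{\pi,z}$ and $\mathbb P_{\pi_{t'},z}$ thus coincide on an event of probability at least $1-\omega$. Returns lie in $[0,1]$, so $|q^\pi(z)-q^{\pi_{t'}}(z)|\le\omega$.

By (4) and Lemma 4.1, $|q^{\pi_{t'}}(z)-\hat q(z)|\le\omega$. Hence $|f(z)-\hat q(z)|\le3\omega$, and $f$ is never deleted. For the last assertion, take $\pi=\pi_t$. ∎

*Proof of Theorem 1.4.* Suppose that a round ends with $k\ge1$. The first entry $z$ of $K$ is then a mistake. Every function that remains in $V_k$ is within $3\omega$ of $\hat q(z)$, so all of them lie strictly on the same side of the median $c(z)$. Thus $|V_k|$ is at least halved. By Lemma 4.4, no $V_h$ becomes empty. There are therefore at most $T-1$ such rounds, and HAPI returns in some round $t\le T$ with $k=0$.

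Define a policy $\pi^\circ$ backward over the stages. It agrees with $\pi_t$ on $t$-settled states, and maximizes $q^{\pi^\circ}(s,\cdot)$ at all other states. Backward induction gives $v^{\pi^\circ}\ge v^{\pi_t}$. At a $t$-settled state, Lemma 4.4 gives
$$\max_aq^{\pi^\circ}(s,a)\le U_t(s)+\omega\le v^{\pi_t}(s)+\tau_t+5\omega\le v^{\pi^\circ}(s)+\tau_t+5\omega.$$
At every other state, $\pi^\circ$ is exactly greedy. By (1),
$$v^\star(s_1)-v^{\pi^\circ}(s_1)\le H(\tau_T+5\omega).$$

Since $k=0$, the pair $z_0$ was recorded in round $t$. By Lemma 4.3, the trajectories of $\pi^\circ$ and $\pi_t$ from $z_0$ coincide on an event of probability at least $1-\omega$. Altogether,
$$v^\star(s_1)-v^{\pi_t}(s_1)\le H(\alpha+9T\omega+5\omega)+\omega\le H\alpha+15HT\omega.$$

Each of the at most $HT$ iterations of Step 2 draws $2n_1$ trajectories and makes at most $4n_1+m\le5n_1$ calls to Measure. The query cost is therefore $O(H^2Tn_1n_2)$. By (2),
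$$n_1=\tilde O\big(mM\eta^{-1}\log|F|\big)=\tilde O\big(N^2H^4\omega^{-2}\log^5|F|\big),$$
and $n_2=\tilde O(\omega^{-2})$. This gives the stated bound. ∎

*Proof of Theorem 1.2.* Let $\alpha=\Delta/(2H)$, and let $\omega$ be the minimum in the statement. Then $6\omega\le\alpha/4$, and Theorem 1.5 gives
$$B+1\ge\min\Big\{\frac{\alpha N_F(\alpha,6\omega)}{15},\ \frac1{18\omega}\Big\}.$$
The second term exceeds $B+1$, so $N_F(\alpha,6\omega)\le15(B+1)/\alpha$. Apply Theorem 1.4 with this bound as $N$. The suboptimality is at most $\Delta/2+15\Delta/48\le\Delta$, and both $N$ and $1/\omega$ are polynomial in the stated parameters. ∎

## 5 Conclusions and future work

Under $q^\pi$-realizability and local access, long horizons and unknown dynamics add only polynomial cost to the bandit problem of the same class. The needle number identifies the tractable classes. Neither hypothesis can be dropped: the conclusion fails if only $q^\star$ is realizable, and by Theorem 1.6 it fails under online access.

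Several questions remain open.

* We have not optimized the exponents. In particular, we do not know whether the factor $\log|F|$ in the misspecification term of Theorem 1.4 is needed.
* The search for a deepest mistake uses the stage structure. The discounted case in which only stationary policies are realizable needs a further idea.
* The lower bound of Theorem 1.5 uses many actions. With a fixed number of actions, more classes may be tractable.
* A characterization for online access is unknown, and by Theorem 1.6 it must involve a different quantity.

## A Proof of Proposition 3.2

We use a standard rank bound (see Alon, 2009).

**Lemma A.1.** Suppose that a real $p\times p$ matrix has rank at most $r$, diagonal entries larger than $\alpha$, and off-diagonal entries of absolute value at most $\alpha/\sqrt{2r}$. Then $p\le2r$.

*Proof.* Divide each row by its diagonal entry, and call the result $A$. Then
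$$p^2=(\operatorname{tr}A)^2\le r\|A\|_{\mathrm F}^2\le r\Big(p+\frac{p^2}{2r}\Big),$$
which gives $p\le2r$. ∎

For (a)–(c), consider a needle system of size $p\ge2$.

(a) Apply Lemma A.1 to the matrix $(f_i(x_j)-c_j)_{i,j}$, which has rank at most $d+1$.

(b) Suppose that $p\ge D+2$. For each $i\le D+1$,
$$\Big(\sum_{j<i}(f_i-f_p)(x_j)^2\Big)^{1/2}\le2\sigma\sqrt D\le\frac\alpha2,\qquad(f_i-f_p)(x_i)>\alpha-\sigma\ge\frac\alpha2.$$
So each of $x_1,\dots,x_{D+1}$ is $\alpha/2$-independent of its predecessors, a contradiction.

(c) Write $f_i=g(\langle\theta_i,\cdot\rangle)$, $t_{ij}=\langle\theta_i,x_j\rangle$ and $t_j=\max_{i\ne j}t_{ij}$. Then $g(t_{jj})-g(t_j)>\alpha-\sigma\ge\alpha/2$. Hence $t_{jj}-t_j>\alpha/2$, and the chord of $g$ over $[t_j,t_{jj}]\subseteq[-1,1]$ has slope at least $\alpha/4$. By concavity, for $i\ne j$,
$$0\le\frac\alpha4(t_j-t_{ij})\le g(t_j)-g(t_{ij})\le2\sigma.$$
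The matrix $(t_{ij}-t_j)_{i,j}$ has rank at most $d+1$, diagonal entries above $\alpha/2$, and off-diagonal entries of absolute value at most $8\sigma/\alpha$. Lemma A.1 applies.

(d) Take $e^{\Omega(d)}$ unit vectors $x_i$ with pairwise inner products at most $1/2$. Put $\theta_i=x_i$ and $c_i=0$. ∎

## B Proof of Lemma 4.1

There are at most $5HTn_1$ calls to Measure. By Hoeffding's inequality, each errs by more than $\omega$ with conditional probability at most $\delta/(10HTn_1)$. So all of them are accurate except with probability $\delta/2$.

Fix a round and a stage $h$, and condition on the history before Step 2(a). This fixes $K$, $R$, $V_h$, $c$, the policies and the set of faulty states. The trials that produce $D$ are independent with a common law $\mu$, on the states of stage $h$ together with an empty outcome. Let $\mu'$ be the corresponding law for $D'$. We exclude three events:

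1. the faulty states have $\mu$-mass above $\eta/M$, and $D$ cont, none of them;
2. the faulty states have $\mu'$-mass above $\eta/M$, and $D'$ contains none of them;
3. the states not certified by $C$ have $\mu$-mass above $\eta/M$.

In the first two events, all $n_1$ trials miss a fixed set of mass above $\eta/M$. Each therefore has probability at most $e^{-n_1\eta/M}$.

For the third, we use sample compression (Littlestone and Warmuth, 1986). By Lemma 3.1, each pair in $C$ is specified by the index of a trial and a member of $F$. There are thus at most $(n_1|F|+1)^m$ descriptions of $C$.

Fix a description, and condition on the at most $m$ trials that it names. This fixes the set of uncertified states. If that set has mass above $\eta/M$, the remaining trials all miss it with probability at most $e^{-(n_1-m)\eta/M}$. For the actual $C$, all trials miss it. A union bound over the descriptions bounds the probability of the third event by the left side of (2).

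By (2) and a union bound over rounds and stages, none of the three events ever occurs, except with probability $\delta/2$.

Now suppose that no mistake occurs at stage $h$. All measurements are accurate, so neither $D$ nor $D'$ contains a faulty state. The faulty or uncertified states then have $\mu$-mass at most $2\eta/M$, and the faulty states have $\mu'$-mass at most $\eta/M$. Each starting pair is picked with probability at least $1/M$. This proves (i) and (ii). ∎

## C Query cost lower bounds

### C.1 Lower bound with random access

*Proof of Theorem 1.5.* Take a needle system of maximal size; if there is none, the claim is trivial. Cover $[0,1]$ by at most $5/\alpha$ intervals of length $\alpha/4$. One of them contains $p\ge\alpha N_F(\alpha,\sigma)/5$ of the levels, say $c_1,\dots,c_p$.

Let bandit $i$ have arms $x_1,\dots,x_p$ and mean rewards $f_i$. In it, arm $i$ beats every other arm by more than $\alpha-\alpha/4-\sigma\ge\alpha/2$. A successful algorithm must therefore output $i$.

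Consider an algorithm with at most $Q$ pulls, and a reference bandit with means $c_j$. Couple the reference run with the run on bandit $i$, using the same internal randomness and the same uniform random variable for each reward. The two runs can differ only if the reference run pulls arm $i$, or if the uniform variable for a pull of some $j\ne i$ falls between $c_j$ and $f_i(x_j)$. Hence
$$\tfrac23\le\mathbb P_i(\text{output }i)\le\mathbb P_{\mathrm{ref}}(\text{pull or output }i)+Q\sigma.$$
Averaging over $i$ gives $2/3\le(Q+1)/p+Q\sigma$. So either $Q+1\ge p/3$ or $Q\ge1/(3\sigma)$. ∎

### C.2 Exponential lower bound with online access

We prove Theorem 1.6. The MDP is a chain of $n$ combination locks. Each lock occasionally *leaks* into a copy of the next one, and the values of those copies depend on the secret of the current lock. This dependence keeps the needle number small. An online learner cannot exploit it, because reaching any reward without opening a lock takes $n$ consecutive leaks.

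**The MDPs.** Put
$$\alpha=\frac1{8H},\qquad\lambda=\frac{\alpha}{8n}.$$
Choose a prime $\rho\in[8n^2/\alpha,\,16n^2/\alpha]$, and let $E=\mathbb F_\rho^2$. For $b\in\{0,1\}^n$, let $G_b\subset E$ be the graph of the polynomial of degree less than $n$ with coefficient vector $b$. Then $|G_b|=\rho$, and $|G_b\cap G_{b'}|\le n-1$ for $b\ne b'$.

For every binary string $u$ with $|u|<n$, fix a vector $\theta_u\in\{\pm1\}^E$. These vectors are chosen below and are known to the learner. We write $u\preceq b$ if $u$ is a prefix of $b$.

An MDP is specified by secrets $b_1,\dots,b_n\in\{0,1\}^n$. Its actions are $0$ and $1$, and it has two kinds of states.

* *Lock states* $(j,e,u,\chi)$, with $1\le j\le n$, $e\in E$, $|u|<n$ and $\chi\in\{\pm1\}$. Their stage is $(j-1)n+|u|+1$. The feature of action $a$ is $(e,u,\chi,a)$.
* *Final states* $e\in E$, of stage $H$. Both actions have feature $e$, and end the episode with reward $\frac12\mathbf 1\{e\in G_{b_n}\}$.

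There are no other rewards. The initial state is $(1,e_0,\emptyset,+1)$ for a fixed $e_0$.

To *enter $(j,e)$* means to move to $(j,e,\emptyset,\chi)$ with a uniformly random sign if $j\le n$, and to the final state $e$ if $j=n+1$. The copy $(j,e)$ is *live* if $j=1$ or $e\in G_{b_{j-1}}$. Action $a$ at $(j,e,u,\chi)$ has the following effect.

* With probability $\lambda$, a leak occurs. Draw $e'$ uniformly from $E$. Enter $(j+1,e')$ if $\theta_u(e')=\chi$, and end the episode otherwise.
* If there is no leak and $|ua|<n$, move to $(j,e,ua,\chi')$ with a fresh uniform sign $\chi'$.
* If there is no leak and $|ua|=n$, the string $ua$ is *submitted*. If the copy is live and $ua=b_j$, enter $(j+1,e')$ with $e'$ uniform on $G_{b_j}$. Otherwise end the episode.

**The class.** A parameter is a tuple $(b,\beta,\nu,y,w)$ with $b\in\{0,1\}^n$, $\beta,\nu\in[0,n\lambda]$ and $y,w\in[0,\frac12]^E$, where $y$ vanishes outside $G_b$. Let $\bar y$ be the average of $y$ over $G_b$. The parameter defines a function by $f(e)=y(e)$ and
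$$f(e,u,\chi,a)=\underbrace{\beta+\frac{\lambda}{|E|}\sum_{e':\,\theta_u(e')=\chi}\big(\nu+y(e')\big)}_{\text{background}}\ +\ \underbrace{w(e)\,\mathbf 1\{ua\preceq b\}}_{\text{spike}}.\tag{6}$$
This function takes values in $[0,1]$. Let $\mathcal F$ consist of these functions, subject to the constraint $\max_ew(e)\le\bar y+\alpha/8$.

**Lemma C.1.** The class $\mathcal F$ has error zero on each of these MDPs.

*Proof.* The final stage is realized by $y=\frac12\mathbf 1_{G_{b_n}}$.

Fix a policy $\pi$, and let $J_j(e)\le\frac12$ be its expected return on entering $(j,e)$. Suppose that $J_{j+1}=\nu+y$, where $\nu\in[0,n\lambda]$ and $y\ge0$ vanishes outside $G_{b_j}$. This holds for $j=n$. We show that the stages of lock $j$ are realized, and that $J_j$ has the same form when $j\ge2$.

The immediate leak contributes the sum term of (6) to $q^\pi$. Averaged over the two signs, this contribution is a number $\bar g\le\lambda$ that does not depend on $u$.

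At depth $|u|=n-1$, the function $q^\pi$ has the form (6) with $b=b_j$, $\beta=0$ and
$$w(e)=(1-\lambda)(\nu+\bar y)\,\mathbf 1\{(j,e)\text{ is live}\}.$$
Suppose that (6) holds at depth $d\ge1$ with parameters $\beta$ and $w$. Let $\kappa_d(e)$ be the fraction of the two signs for which $\pi$, at the length-$d$ prefix of $b_j$ in copy $e$, plays the next bit of $b_j$. Then (6) holds at depth $d-1$ with parameters
$$(1-\lambda)(\beta+\bar g)\qquad\text{and}\qquad(1-\lambda)\,\kappa_d\,w.$$
At every depth, therefore, $\beta+\bar g\le n\lambda$ and $w\le\nu+\bar y\le\min\{\frac12,\ \bar y+\alpha/8\}$. Moreover, $w$ vanishes on copies that are not live.

With the parameters of depth zero, $J_j=(\beta+\bar g)+\kappa_0w$. This has the required form. ∎

Let $\omega=n^{-C}$ for a sufficiently large absolute constant $C$. Let $\Theta$ be the set of parameters whose real entries are multiples of $\omega/4$ and which satisfy the relaxed constraint $\max_ew(e)\le\bar y+\alpha/4$. Let $F$ be the corresponding finite class.

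Rounding the entries down shows that every member of $\mathcal F$ is uniformly within $\omega$ of a member of $F$. Also,
$$\log_2|\Theta|\le n+(2|E|+2)\log_2(1+4/\omega).$$
Since $|E|=\mathrm{poly}(n)$, we can choose $C$ so that
$$15HT\omega\le\frac18,\qquad24\omega\le\frac{\lambda\alpha}{8|E|},\qquad6\omega\le\frac{\alpha/2}{\sqrt{2|E|+2}}.\tag{7}$$

**Lemma C.2.** The vectors $\theta_u$ can be chosen so that $N_F(\alpha,6\omega)\le\mathrm{poly}(n)$.

*Proof.* *Choice of the vectors.* Fix a sign $\chi$. Fix $n+2$ members of $\Theta$, indexed by $i=0,\dots,n+1$, that have distinct strings $b^{(i)}$ and satisfy $\bar y_i>\alpha/4$. Call a string $u$ *blind* for this choice if
$$\frac{\lambda}{|E|}\Big|\sum_{e':\,\theta_u(e')=\chi}(y_i-y_0)(e')\Big|\le12\omega\qquad\text{for }i=1,\dots,n+1.\tag{8}$$

Each graph $G_{b^{(i)}}$ shares fewer than $n^2\le\alpha\rho/8$ points with the other $n+1$ graphs, while the entries of $y_i$ sum to more than $\alpha\rho/4$. So there is a point $e_i$ that lies on this graph only and has $y_i(e_i)>\alpha/8$.

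Draw all coordinates of all the $\theta_u$ independently and uniformly. For a given $u$, condition on the coordinates other than $e_1,\dots,e_{n+1}$. The $i$th condition of (8) then depends only on $\theta_u(e_i)$. By (7), flipping this coordinate changes the scaled sum by more than $24\omega$, so at most one of its two values satisfies the condition. Hence $u$ is blind with probability at most $2^{-n-1}$, independently for different $u$.

There are fewer than $2^n$ strings, so $m_0$ of them are blind with probability at most $2^{-m_0}$. There are at most $2|\Theta|^{n+2}$ choices of sign and parameters. With
$$m_0=\lceil(n+2)\log_2|\Theta|\rceil+2,$$
a union bound gives vectors $\theta_u$ for which every choice has fewer than $m_0$ blind strings. Fix these vectors.

*Bounding a needle system.* Take an $(\alpha,6\omega)$-needle system in $F$. Its points are distinct, since $x_i=x_j$ would give both $c_j>c_i$ and $c_i>c_j$. Discard the at most $|E|$ points that are final features.

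By the pigeonhole principle, at the cost of a factor $4n|E|(1+4/\omega)^2$, we may assume that all points share $(e,|u|,\chi,a)$ and all functions share $(\beta,\nu)$. The strings $u_i$ are then distinct, and each $f_i$ has a nonzero spike at no more than one of the points. By Turán's theorem, at the cost of a further factor $3$, we may assume that $f_i$ has no spike at $x_j$ for $j\ne i$.

Let $\ell_i$ be the background of $f_i$. The matrix $(\ell_i(x_j)-c_j)_{i,j}$ has rank at most $|E|+1$, and its off-diagonal entries have absolute value at most $6\omega$. By (7) and Lemma A.1, at most $2|E|+2$ of its diagonal entries exceed $\alpha/2$. Discard those indices.

For each remaining index $i$, the spike of $f_i$ at $x_i$ exceeds $\alpha/2$. Thus $\bar y_i>\alpha/4$, and $u_ia$ is a prefix of the string of $f_i$. In particular, these strings are distinct.

If at least $n+2$ indices remain, choose $n+2$ of them. At the point $x_j$ of any other remaining index, all the chosen backgrounds are within $6\omega$ of $c_j$. So $u_j$ is blind for this choice. Fewer than $n+2+m_0$ indices can therefore remain. All the losses above are polynomial in $n$. ∎

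*Proof of Theorem 1.6.* On any MDP for which $\mathcal F$ has error zero, $F$ has error at most $\omega$. By Theorem 1.4, Lemma C.2 and (7), HAPI with class $F$ makes $\mathrm{poly}(n)$ queries and has suboptimality at most $H\alpha+1/8=1/4$. This proves part 1.

For part 2, draw the secrets independently and uniformly. By Lemma C.1, the resulting MDP has error zero. Consider an online learner that uses $Q$ episodes, and execute its output $\hat\pi$ for one more episode.

Couple this run with a run on a reference MDP, in which every submission ends the episode and all rewards are zero. The two runs agree, and collect no reward, unless the reference run submits some $b_j$ at lock $j$ or reaches a final state.

The reference run is independent of the secrets. Each of its episodes makes at most one submission, which is correct with probability $2^{-n}$. To reach a final state, an episode must leak in each of the $n$ locks, which has probability at most $(n\lambda)^n\le2^{-n}$. Since returns are at most $1/2$,
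$$\mathbb E\,v^{\hat\pi}(s_1)\le(Q+1)\,2^{-n}.$$

On the other hand, playing the secrets gives
$$v^\star(s_1)\ge\tfrac12(1-\lambda)^{n^2}\ge\tfrac12(1-n^2\lambda)\ge0.49.$$
A learner that is $1/4$-optimal with probability $2/3$ thus has $\mathbb E\,v^{\hat\pi}(s_1)\ge\frac23\cdot0.24>\frac18$. Hence $Q\ge2^{n-3}-1$. ∎
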